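\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Topology-Independent Voltage Limits That Guarantee a Unique Three-Phase Load-Flow for Consuming Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when ordinary voltage limits single out one load-flow solution on a meshed three-phase network. The loads are wye and delta ZIP loads that consume power at angles within a sector, and the other elements are passive after a common phase rotation. Under two conditions that are checked one element at a time, the existence of a solution within the limits is shown to bound the loop gain of the Z-Bus method by an explicit number $q$. This number does not depend on the size of the network, its loops, its line lengths, or its voltage angles. If $q<1$, that solution is the only one within the limits, its Jacobian is nonsingular, and a safeguarded Z-Bus iteration reaches it from any starting point. The conditions are verified for unbalanced networks of transposed lines and standard transformers with a bounded spread of $R/X$ ratios, under a grounding rule. Regulators and missing phases are covered when they feed pendant subnetworks. If limits are placed on the phasors instead, no restriction on the spread is needed. For single-phase networks with several slack buses and loads at the central angle, the worst-case loop gain is determined exactly whenever it is at most one.
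\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} load-flow equations have many solutions, yet distribution studies speak of \emph{the} solution as soon as the voltage magnitudes lie within their limits. This convention underlies 1) accepting the output of a solver such as the Z-Bus method \cite{Chen}; 2) steering the state of a feeder through its power injections \cite{WangControl}; and 3) treating voltage limits as protection against voltage collapse. Each use presumes that the limits contain only one solution and that this solution is nonsingular.

For the linear part of the problem a guarantee of the right form exists. Bazrafshan and Gatsis \cite{BG} assemble the bus admittance matrix (Y-Bus) from lines, transformers, and step-voltage regulators (SVRs). After grounding certain transformer windings through small shunts, they prove that its real part is positive definite, so that it is invertible. Their hypotheses concern individual elements, and the conclusion holds for radial and meshed networks of any size. Related invertibility results appear in \cite{Kettner,Turizo}. The present paper seeks a guarantee of the same form for the nonlinear problem.

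On radial networks, uniqueness of the feasible solution is proved under additional assumptions by Chiang and Baran \cite{ChiangBaran} for one phase and by Miu and Chiang \cite{MiuChiang} for three. Balanced radial networks with a uniform $R/X$ ratio are settled in \cite{DMS}. These arguments rely on the tree structure. Some restrictions are unavoidable, since multiple plausible solutions can be caused by loop flows among voltage-controlled buses \cite{Korsak}, by reverse power flow \cite{Nguyen}, and by poorly grounded wye loads \cite{WangXu}.

On meshed networks, the strongest available results are fixed-point certificates \cite{Bolognani,Wang,CuiSun} and their three-phase versions \cite{BGconv,Bernstein,Balancibility}. They ask that a norm of the inverse Y-Bus, weighted by the loads, be small. Domains of uniqueness can also be certified by optimization \cite{DLC,WangControl}. These are tests on one given network, and a failed test is inconclusive. To the best of our knowledge, none of these works shows that a fixed band of voltage magnitudes suffices for a whole class of meshed networks with mixed $R/X$ ratios.

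This paper makes three contributions. First, it shows that a solution within the limits is its own certificate. Suppose that the loads consume power at angles within $\psi<90^\circ$ of a reference angle, that the other elements are passive with respect to that reference, and that each series element satisfies two local inequalities. If a solution exists within the band $[\vmin,\vmax]$, then the loop gain $\Lambda$ of the Z-Bus method obeys an explicit bound (Theorem~\ref{thm:main}). For transposed lines and standard transformers whose impedance angles are within $\theta\le45^\circ$ of the reference, and under the zero-sequence and grounding hypotheses of Theorem~\ref{thm:explicit}, a simplified form of the bound is
\begin{equation}\label{eq:intro}
\Lambda\le\frac{(2+\kappa)\,(\vmax^2\sec^2\theta-\vmin^2+2\nu^2)}{\vmin^2\cos\psi}.
\end{equation}
Here $\kappa$ bounds the ratio of positive- to zero-sequence line conductance, with $\kappa=0$ if all loads are delta-connected, and $\nu$ bounds the zero-sequence voltage. A bound below one gives uniqueness, nonsingularity, and a globally convergent iteration. For example, consider any balanced network of lines without shunts, with impedance angles between $15^\circ$ and $75^\circ$ and loads of arbitrary lagging power factor. Its single-phase load-flow has at most one solution within $\pm5\%$.

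Second, the bound is extended to SVRs, laterals with missing phases, and the remaining transformer connections of \cite{BG}, provided that they feed pendant subnetworks nested to bounded depth (Theorem~\ref{thm:zones}). If the limits are placed on the deviation of the phasors from a no-load profile, some positive band works for every finite catalog of such elements under natural grounding rules, whatever their $R/X$ ratios (Theorem~\ref{thm:catalog}).

Third, the limits of such guarantees are examined. For single-phase networks with several slack buses and $\psi=0$, the supremum of $\Lambda$ over all topologies is found in closed form whenever it is at most one (Theorem~\ref{thm:exact}). It equals $\tan^2\theta$ even for a perfectly flat voltage profile. Three-phase examples with two solutions show that the band must shrink like $1/\kappa$, and that no band suffices for certain pairs $(\theta,\kappa)$ (Theorem~\ref{thm:examples}).

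\emph{Paper organization:} Section~\ref{sec:model} sets up the models, and Section~\ref{sec:zbus} defines the loop gain. The main bound is proved in Section~\ref{sec:main} and extended in Section~\ref{sec:ext}. Section~\ref{sec:sharp} treats sharpness, Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:end} concludes. The appendix contains the graph inequality behind the main bound.

\section{Modeling Notations}\label{sec:model}
Node $n$ has a vector $\mb v_n$ of per-unit line-to-ground voltages on its available phases. One or more nodes are slack buses with arbitrary fixed voltages, collected in $\mb v_{\mathrm S}$. The other voltages are collected in $\mb v$. A bar denotes conjugation, $(\cdot)^H$ the conjugate transpose, $|\cdot|$ the modulus or Euclidean norm, and $\circ$ the entrywise product.

Let $\mb a=(1,e^{-j2\pi/3},e^{j2\pi/3})^T$, and let $\mb P$ be the orthogonal projection onto the vectors whose entries sum to zero. A three-phase vector is written as $\mb x=x^0\mb 1+x^+\mb a+x^-\bar{\mb a}$, and we set
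\begin{equation}
\rho(\mb x)^2:=\tfrac13|\mb P\mb x|^2=|x^+|^2+|x^-|^2 .
\end{equation}
Then $\rho(\mb v_n)^2$ is the mean square of the three per-unit line-to-line magnitudes, and $\rho(\mb v_n)^2+|v_n^0|^2$ is the mean square of the line-to-ground magnitudes. Both $\rho(\mb v_n)$ and $|v_n^0|$ are therefore determined by voltage magnitudes.

\subsection{ZIP loads}
Load $l$ sits at a non-slack node $n(l)$ and sees the voltage $u_l=\mb h_l^T\mb v_{n(l)}$. Here $\mb h_l=\mb e_\phi$ for a wye load and $\mb h_l=(\mb e_\phi-\mb e_{\phi'})/\sqrt3$ for a delta load. Its constant-power and constant-current parts draw the current $\mb h_l\,i_l(u_l)$, where
\begin{equation}\label{eq:load}
i_l(u)=\bar s_l/\bar u+\iota_l\,u/|u|,\qquad u\ne0 .
\end{equation}
Constant-impedance parts are counted among the linear shunts, and ``load'' refers to \eqref{eq:load}. We write $\mb u=\mb H\mb v$ for the vector of load voltages.

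\subsection{Series elements}
A series element $e=(n,m)$ is described by real matrices $\mb B_{en},\mb B_{em}$ and a complex symmetric matrix $\mb y_e$. With
\begin{equation}\label{eq:drop}
\mb d_e(\mb v)=\mb B_{en}\mb v_n-\mb B_{em}\mb v_m,
\end{equation}
it draws $\mb B_{en}^T\mb y_e\mb d_e$ from node $n$ and $-\mb B_{em}^T\mb y_e\mb d_e$ from node $m$. Multiplying out the rows of Table~\ref{tab:elements} gives the nodal admittances of \cite[Sec.~IV]{BG}, with line charging omitted. In the table,
\[
\mb T=\frac1{\sqrt3}\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix},\qquad \mb T^T\mb T=\mb P,\qquad \mb P\mb T=\mb T,
\]
and $\mb T_2$ consists of the first two rows of $\mb T$. The matrices $\mb A_{\mathrm i}$ and $\mb Z_{\mathrm R}$ are the current gain and impedance of an SVR. When phases are missing, $\mb B_{en}$ also selects the phases that are present.

\begin{table}[t]
\centering
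\caption{Series elements in the form \eqref{eq:drop}}\label{tab:elements}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Element & $\mb B_{en}$ & $\mb B_{em}$ & $\mb y_e$\\ \hline
Line & $\mb I$ & $\mb I$ & $\mb Z_{nm}^{-1}$\\
Wye-g--wye-g & $\mb I$ & $\mb I$ & $y_t\mb I$\\
Wye-g--wye, wye--wye, delta--delta & $\mb P$ & $\mb P$ & $y_t\mb I$\\
Wye-g--delta & $\mb I$ & $\mb T$ & $y_t\mb I$\\
Wye--delta & $\mb P$ & $\mb T$ & $y_t\mb I$\\ \hline
Open-delta--open-delta & $\mb T_2$ & $\mb T_2$ & $y_t\mb I$\\
Open-wye--open-delta & $\mb I$ & $\mb T_2$ & $y_t\mb I$\\
SVR followed by a line & $\mb A_{\mathrm i}^T$ & $\mb I$ & $(\mb Z_{nm}+\mb A_{\mathrm i}^T\mb Z_{\mathrm R}\mb A_{\mathrm i})^{-1}$\\ \hline
\end{tabular}
\end{table}

\subsection{The reference angle}
Multiplying every admittance and every current by $e^{j\alpha}$ replaces $s_l$ by $e^{-j\alpha}s_l$ and leaves the voltage solutions unchanged. We fix $\alpha$ and \emph{assume throughout that this rotation has been made}. All angles and real powers below refer to the rotated data. The choice $\alpha=0$ gives the setting of the main theorem of \cite{BG}. The best constants come from taking $\alpha$ near the middle of the range of line impedance angles.

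\section{The Z-Bus Method and Its Loop Gain}\label{sec:zbus}
Let $\mb Y$ be the Y-Bus on the non-slack nodes, including all linear shunts. A load-flow solution is a vector $\mb v$ with all $u_l\ne0$ such that
\begin{equation}\label{eq:lf}
\mb Y\mb v+\mb Y_{\mathrm{NS}}\mb v_{\mathrm S}+\mb H^T\mb i(\mb H\mb v)=\mb 0 .
\end{equation}
The Z-Bus method iterates
\begin{equation}\label{eq:zbus}
\mb v[k+1]=-\mb Y^{-1}\bigl(\mb Y_{\mathrm{NS}}\mb v_{\mathrm S}+\mb H^T\mb i(\mb H\mb v[k])\bigr).
\end{equation}
Given a lower limit $\vmin>0$, the \emph{safeguarded} method replaces $i_l$ by
\begin{equation}
\hat i_l(u)=\frac{\bar s_l\,u}{\max\{|u|,\vmin\}^2}+\frac{\iota_l\,u}{\max\{|u|,\vmin\}} .
\end{equation}
A load thus turns into a constant impedance below $\vmin$, a device also used in OpenDSS \cite{OpenDSS}.

Suppose that $\mb Y$ is symmetric and $\mb G:=\re\mb Y\succ\mb O$, so that $\|\et\|_{\mb G}^2:=\et^H\mb G\et=\re(\et^H\mb Y\et)$. Define the \emph{loop gain}
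\begin{equation}\label{eq:gain}
\Lambda:=\max_{\et\ne\mb 0}\frac{\sum_l\lambda_l\,|\mb h_l^T\et_{n(l)}|^2}{\et^H\mb G\et},\qquad
\lambda_l:=\frac{|s_l|}{\vmin^2}+\frac{|\iota_l|}{\vmin}.
\end{equation}
Test vectors $\et$ are always extended by zero at the slack buses. The next result is a standard contraction argument, included to show what a bound on $\Lambda$ delivers. A related Euclidean-norm analysis for DC networks is given in \cite{Taheri}.

\begin{theorem}\label{thm:contract}
If $\mb Y$ is symmetric, $\mb G\succ\mb O$, and $\Lambda<1$, the following hold.
\begin{enumerate}
\item[(a)] The safeguarded iteration is a contraction of the whole space in $\|\cdot\|_{\mb G}$, with factor at most $\Lambda$.
\item[(b)] A solution with all $|u_l|\ge\vmin$, if one exists, is the limit of this iteration. Every other solution then has some $|u_l|\le\Lambda\vmin$.
\item[(c)] At such a solution the real Jacobian of \eqref{eq:lf} is nonsingular, and the unmodified iteration \eqref{eq:zbus} converges locally.
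\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Suppose that $\mb Y\et'=-\mb H^T\mb b$ with $|b_l|\le C\lambda_l|(\mb H\et)_l|$ for all $l$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|\et'\|_{\mb G}^2\le C\sum_l\lambda_l|(\mb H\et)_l|\,|(\mb H\et')_l|\le C\Lambda\|\et\|_{\mb G}\|\et'\|_{\mb G}.
\end{equation}
The map $\hat i_l$ is continuous, and its real derivative has norm at most $\lambda_l$ on both sides of the circle $|u|=\vmin$. It is thus $\lambda_l$-Lipschitz, and \eqref{eq:cs} with $C=1$ gives (a). The first claim of (b) follows because $\hat i_l=i_l$ for $|u|\ge\vmin$.

Let $\mb v'$ be a solution with all $|u_l'|\ge r\vmin$, where $\Lambda<r\le1$. We have $|1/u-1/u'|=|u-u'|/|uu'|$ and $\bigl|u/|u|-u'/|u'|\bigr|\le|u-u'|/|uu'|^{1/2}$. Hence \eqref{eq:cs} applies with $\et=\et'=\mb v-\mb v'$ and $C=1/r$, which forces $\mb v'=\mb v$.

Finally, \eqref{eq:cs} shows that the derivative of the map \eqref{eq:zbus} at $\mb v$ has norm at most $\Lambda$. This gives (c).
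\end{IEEEproof}

\section{Bounding the Loop Gain by Voltage Limits}\label{sec:main}
Each node, including each slack bus, is given a set $\mc V_n$ of allowed voltages. A solution is \emph{admissible} if $\mb v_n\in\mc V_n$ for all $n$ and $|u_l|\ge\vmin$ for all $l$. For an element $e=(n,m)$, put $\mb G_e=\re\mb y_e$ and define its loss and its mid-point flow by
\begin{equation}\label{eq:flow}
\ell_e(\mb v)=\mb d_e^H\mb G_e\mb d_e,\qquad
\pi_e(\mb v)=\re\bigl(\mb m_e^H\mb y_e\mb d_e\bigr),\qquad
\mb m_e=\tfrac12(\mb B_{en}\mb v_n+\mb B_{em}\mb v_m).
\end{equation}
The real power entering $e$ is $\ell_e/2+\pi_e$ at node $n$ and $\ell_e/2-\pi_e$ at node $m$. The following assumptions are used.

\begin{enumerate}
\item[A1)] \emph{Passivity.} Every $\mb G_e$ is positive definite. The total linear shunt at each node is symmetric with positive semidefinite real part, and $\mb G\succ\mb O$.
\item[A2)] \emph{Consuming loads.} Every nonzero $s_l$ and $\iota_l$ has argument in $[-\psi,\psi]$, where $\psi<90^\circ$.
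\item[A3)] \emph{Comparison with a scalar conductance.} Each node has a seminorm $\|\cdot\|_n$ with $|\mb h_l^T\mb x|\le\|\mb x\|_n$ for its loads. There are numbers $c_e>0$ and $K$ such that every element satisfies
\[
c_e\bigl(\|\et_n\|_n-\|\et_m\|_m\bigr)^2\le K\,\ell_e(\et)\qquad\text{for all }\et_n,\et_m .
\]
\item[A4)] \emph{Flow follows the voltage drop.} Each node has a real function $x_n$ on $\mc V_n$, and all these functions take values in one interval of length $\Delta$. There is $\tau>0$ such that every element satisfies
\[
\bigl(\pi_e-c_e\,[x_n(\mb v_n)-x_m(\mb v_m)]\bigr)^2\le\tau^2c_e\,\ell_e\qquad\text{for all }\mb v_n\in\mc V_n,\ \mb v_m\in\mc V_m .
\]
\end{enumerate}

The property $\mb G\succ\mb O$ is the one established in \cite[Th.~2]{BG}. The grounding admittances $\epsilon'$ used there, with $\epsilon''=0$, count as shunts, and no constant below depends on their size. For $0<\alpha<180^\circ$, A1 excludes line charging and capacitor banks unless constant-impedance load at the same node offsets them. Assumptions A3 and A4 are unchanged when $\mb y_e$ and $c_e$ are scaled together. They are thus properties of a line code or a transformer type, not of a length or a rating.

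Define $U=U(\tau,\Delta)\ge\tau^2$ by
\begin{equation}\label{eq:U}
\int_\tau^{\sqrt U}\Bigl(r+\sqrt{r^2-\tau^2}\Bigr)\,dr=\Delta .
\end{equation}
Equivalently, $U=\tau^2\cosh^2\omega$, where $\omega\ge0$ solves $e^{2\omega}-1-2\omega=4\Delta/\tau^2$. Since the integrand lies between $r$ and $2r$,
\begin{equation}\label{eq:Ubounds}
\tau^2+\Delta\le U\le\tau^2+2\Delta .
\end{equation}

\begin{theorem}\label{thm:main}
Under A1--A4, if an admissible solution exists, then
\begin{equation}\label{eq:q}
\Lambda\le q:=\frac{K\,U(\tau,\Delta)}{\vmin^2\cos\psi}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
At the admissible solution, load $l$ consumes the real power
\begin{equation}\label{eq:Pl}
P_l=\re(\bar u_li_l)\ge\cos\psi\,\bigl(|s_l|+|\iota_l||u_l|\bigr)\ge\vmin^2\cos\psi\;\lambda_l .
\end{equation}
Let $p_n$ be the real power that the series elements deliver to a non-slack node $n$. By Kirchhoff's current law and A1, $p_n\ge\sum_{l:\,n(l)=n}P_l\ge0$. Together with A4, this verifies the hypotheses of Lemma~\ref{lem:graph} in the appendix, with the slack buses as sources.

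Given $\et$, apply the lemma to $f_n=\|\et_n\|_n$ and then use A3:
\[
\vmin^2\cos\psi\sum_l\lambda_l|\mb h_l^T\et_{n(l)}|^2
\le\sum_np_nf_n^2
\le U\sum_ec_e(f_n-f_m)^2
\le KU\sum_e\ell_e(\et).
\]
The last sum is at most $\et^H\mb G\et$, because the shunts are passive.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
Assume A1--A4 and $q<1$. There is at most one admissible solution, and its Jacobian is nonsingular. Run the safeguarded iteration from any starting point. An admissible solution exists if and only if
\[
\|\mb v[k+1]-\mb v[k]\|_{\mb G}\le q\,\|\mb v[k]-\mb v[k-1]\|_{\mb G}\qquad\text{for all }k\ge1
\]
and the limit satisfies the voltage limits. In that case the limit is the solution.
\end{corollary}
\begin{IEEEproof}
If an admissible solution exists, apply Theorems~\ref{thm:main} and~\ref{thm:contract}. Conversely, the displayed inequality makes the iterates converge to a fixed point. If this point satisfies the limits, the safeguard is inactive there, so it solves \eqref{eq:lf}.
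\end{IEEEproof}

Under these hypotheses a voltage limit is violated before any point of collapse is reached, and a failure of the iteration proves infeasibility. Moreover, $\Lambda$ is nondecreasing in $|s_l|$ and $|\iota_l|$ and ignores their angles. One admissible peak-load case therefore extends Theorem~\ref{thm:contract} to all injections of no larger modulus on the same Y-Bus, including generation.

The next theorem supplies the constants. It uses the limits
\begin{equation}\label{eq:limits}
\mc V_n=\{\mb x:\ \vmin\le\rho(\mb x)\le\vmax,\ |x^0|\le\nu\}.
\end{equation}
Let $\mc W$ be the set of nodes that carry a wye load or are joined to such a node by a path of lines and wye-g--wye-g transformers.

\begin{theorem}\label{thm:explicit}
Let $0<\theta\le45^\circ$. Consider a network of three-phase nodes, of any topology, built from the first five rows of Table~\ref{tab:elements}, and suppose the following.
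\begin{enumerate}
\item[(a)] Lines are transposed, $\mb y_e=y_1\mb P+y_0(\mb I-\mb P)$, with $|\arg y_1|\le\theta$, $|\arg y_0|\le45^\circ$, and $0<|y_0|\le|y_1|$. Transformers have $|\arg y_t|\le\theta$.
\item[(b)] For some $\kappa\ge1$, lines within $\mc W$ have $\re y_1\le\kappa\re y_0$. Every transformer terminal at a node of $\mc W$ is a grounded-wye winding of a wye-g--wye-g or wye-g--delta unit.
\end{enumerate}
Then A3 and A4 hold for the limits \eqref{eq:limits} with
\begin{equation}\label{eq:constants}
K=2+\kappa,\qquad \tau^2=\vmax^2\tan^2\theta+2\nu^2,\qquad\Delta=\tfrac12(\vmax^2-\vmin^2).
\end{equation}
If all loads are delta-connected, (b) is void and $K=2$. For a single-phase network of lines with $|\arg y_e|\le\theta$ and limits $\vmin\le|v_n|\le\vmax$, the same holds with $K=1$ and $\nu=0$.
\end{theorem}
\begin{IEEEproof}
For a transformer put $y_1=y_0=y_t$. Write $g_k=\re y_k$, and choose $c_e=3g_1$ and $x_n=\rho^2/2$. For each $\mb B\in\{\mb I,\mb P,\mb T\}$ we have $\rho(\mb B\mb x)=\rho(\mb x)$ and $|(\mb B\mb x)^0|\le|x^0|$. Hence $|\mb P\mb m_e|\le\sqrt3\,\vmax$ and $|m_e^0|\le\nu$. Dropping the index $e$ from $\mb m_e$ and $\mb d_e$,
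\[
\ell_e=g_1|\mb P\mb d|^2+3g_0|d^0|^2,\qquad
\pi_e=\re\bigl(y_1\mb m^H\mb P\mb d\bigr)+3\re\bigl(y_0\overline{m^0}d^0\bigr).
\]
Since $g_1\re(\mb m^H\mb P\mb d)=c_e(x_n-x_m)$, it follows that
\[
|\pi_e-c_e(x_n-x_m)|\le\sqrt3\,g_1\vmax\tan\theta\,|\mb P\mb d|+3|y_0|\nu|d^0|
\le\sqrt{c_e\ell_e}\,\Bigl(\vmax^2\tan^2\theta+\frac{\nu^2|y_0|^2}{g_0g_1}\Bigr)^{1/2}.
\]
By (a), $|y_0|^2\le|y_0||y_1|\le2g_0g_1$. This proves A4.

For A3, let $N(\mb x)^2=K\bigl(\rho(\mb x)^2+|x^0|^2/\kappa\bigr)$. Use the seminorm $N$ at the nodes of $\mc W$ and $\sqrt K\rho$ elsewhere. A wye load satisfies $|\mb h_l^T\mb x|\le|x^+|+|x^-|+|x^0|\le N(\mb x)$. A delta load satisfies $|\mb h_l^T\mb x|\le|x^+|+|x^-|\le\sqrt2\,\rho(\mb x)$.

Now let $\mb d=\mb d_e(\et)$. If neither end of $e$ is in $\mc W$, the left side of A3 is at most $c_eK\rho(\mb d)^2=Kg_1|\mb P\mb d|^2\le K\ell_e(\et)$. This is the only case when all loads are delta-connected, and $K=2$ then suffices.

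Otherwise one end is in $\mc W$ and has $\mb B=\mb I$ by (b). The other end either is in $\mc W$ with $\mb B=\mb I$, or is outside $\mc W$ with $\mb B=\mb T$. In both cases the seminorm at each end equals $N(\mb B\,\cdot)$. The left side of A3 is then at most
\[
c_eN(\mb d)^2=K\bigl(g_1|\mb P\mb d|^2+3(g_1/\kappa)|d^0|^2\bigr)\le K\ell_e(\et).
\]
In the single-phase case take $c_e=\re y_e$, $x_n=|v_n|^2/2$, and the modulus as seminorm. The same computation applies without the zero-sequence terms.
\end{IEEEproof}

Combining \eqref{eq:Ubounds}, \eqref{eq:q}, and \eqref{eq:constants} gives \eqref{eq:intro}. Transformers may lie on loops. An example is a meshed four-wire secondary fed by many delta--wye-g units from a meshed primary with delta loads.

\begin{remark}
Transposition is used only to obtain closed forms. For an untransposed line and any $c_e>0$, we have $\pi_e-c_e(x_n-x_m)=\re[\mb m_e^H(\mb y_e-c_e\mb P/3)\mb d_e]$. Thus A4 holds as soon as
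\[
\bigl|\mb G_e^{-1/2}(\bar{\mb y}_e-c_e\mb P/3)\mb x\bigr|^2\le\tau^2c_e\qquad\text{for all }\mb x\in\mc V_n\cup\mc V_m,
\]
because the left side is convex in $\mb x$. If both ends use the same seminorm, A3 follows from $c_e\|\mb d\|_n^2\le K\mb d^H\mb G_e\mb d$. Each condition is checked once per line code.
\end{remark}

\section{Extensions}\label{sec:ext}
Section~\ref{sec:zones} admits the elements that Theorem~\ref{thm:explicit} leaves out. Section~\ref{sec:catalog} removes A4 in exchange for limits on the phasors.

\subsection{Regulators, missing phases, and other transformers}\label{sec:zones}
A \emph{tree of zones} is built as follows. The zone of depth $0$ is a network whose sources are the slack buses. A zone of depth $k+1$ is a network with a single source $o$, which is a fictitious node without loads or shunts. It is attached to a non-fictitious node $n$ of a zone of depth $k$ by a real matrix $\mb A$. This means that $\mb v_o=\mb A\mb v_n$, and that a current $\mb i$ entering the zone at $o$ draws $\mb A^T\mb i$ from $n$. Each zone may be meshed. We assume that, for some $\gamma\ge1$, every attachment satisfies
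\begin{equation}\label{eq:gamma}
\|\mb A\mb x\|_o\le\gamma\|\mb x\|_n\qquad\text{for all }\mb x .
\end{equation}
Any element of Table~\ref{tab:elements} that alone feeds a pendant subnetwork can be written as an attachment $\mb A=\mb B_{en}$ followed by an element with matrices $(\mb I,\mb B_{em})$.

\begin{theorem}\label{thm:zones}
Consider a tree of zones of depths $0,\dots,D$ that satisfies A1, A2, and \eqref{eq:gamma}. Suppose that each zone satisfies A3 and A4 with its own constants, and that $KU\le Q_k$ in every zone of depth $k$. If an admissible solution exists, then
\begin{equation}
\Lambda\le\frac{1}{\vmin^2\cos\psi}\sum_{k=0}^D\gamma^{2(D-k)}Q_k .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $p_n$ be the real power that the elements of its own zone deliver to a non-source node $n$. Attachments conserve power, and the power entering a zone equals its losses plus the sum of its $p_n$. By induction from the deepest zones, $p_n$ is at least the sum of $P_l$ over all loads at $n$ or in zones supplied through $n$.

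Given $\et$, set $\et_o=\mb A\et_n$ at each attachment. In a zone with source $o$, let $f_n=\max\{\|\et_n\|_n-\|\et_o\|_o,\,0\}$. At depth $0$, let $f_n=\|\et_n\|_n$. Then $f$ vanishes at the sources, and $|f_n-f_m|\le\bigl|\|\et_n\|_n-\|\et_m\|_m\bigr|$ on every element.

For a load $l$ of depth at least $k$, let $f_{l,k}$ be the value of $f$ at the node of depth $k$ that carries or supplies it. Put $f_{l,k}=0$ for the other loads. Let $E_k$ be the sum of $\ell_e(\et)$ over the elements of depth $k$. Applying Lemma~\ref{lem:graph} and A3 in each zone of depth $k$ gives $\sum_lP_lf_{l,k}^2\le Q_kE_k$.

Repeated use of \eqref{eq:gamma} gives $|\mb h_l^T\et_{n(l)}|\le\sum_k\gamma^{D-k}f_{l,k}$. By the Minkowski and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:zonebound}
\sum_lP_l|\mb h_l^T\et_{n(l)}|^2\le\Bigl(\sum_k\gamma^{D-k}\sqrt{Q_kE_k}\Bigr)^2\le\Bigl(\sum_k\gamma^{2(D-k)}Q_k\Bigr)\et^H\mb G\et .
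\end{equation}
The claim follows from \eqref{eq:Pl}.
\end{IEEEproof}

\subsection{Arbitrary catalogs under phasor limits}\label{sec:catalog}
Call $\mb w$ a \emph{current-free profile} if $\mb d_e(\mb w)=\mb 0$ for every element and $\mb w_o=\mb A\mb w_n$ at every attachment. The no-load voltage without shunts is such a profile when no current circulates. Let $\Gamma$ satisfy $\|\mb G_e^{-1/2}\mb y_e\mb B\|_2^2\le\Gamma c_e$ for every element and both of its matrices $\mb B$. Like $K$, this constant does not depend on lengths or ratings.

\begin{theorem}\label{thm:catalog}
Consider a tree of zones of depth at most $D$ that satisfies A1, A2, \eqref{eq:gamma}, and A3 with a common $K$. Let every shunt be a wye or delta admittance with argument in $[-\psi,\psi]$. Let $\mb w$ be a current-free profile with all $|\mb w_n|\le W$, and let $0<\delta\le\vmin\cos\psi$. Suppose that a solution has $|\mb v_n-\mb w_n|\le\delta$ at all nodes, including the sources, and has voltage magnitude at least $\vmin$ across every load and shunt. Then
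\begin{equation}
\Lambda\le C\delta,\qquad
C=\frac{K\Gamma}{\vmin}\Bigl(1+\frac{2W}{\vmin\cos\psi}\Bigr)^2\sum_{k=0}^D\gamma^{2k}.
\end{equation}
In particular, the conclusions of Theorem~\ref{thm:contract} hold if $\delta<1/C$.
\end{theorem}
\begin{IEEEproof}
Let $\beta=2\delta/(\vmin\cos\psi)\in(0,2]$ and $\tilde{\mb v}=\mb v-(1-\beta)\mb w$. Keep the currents of the solution, but compute all powers with $\tilde{\mb v}$ in place of $\mb v$. Power is still conserved at nodes and attachments. Since $\mb d_e(\tilde{\mb v})=\mb d_e(\mb v)$, the powers entering $e$ are $\ell_e/2\pm\pi_e(\tilde{\mb v})$.

We have $|\tilde{\mb v}_n|\le\delta+\beta W$. The Cauchy--Schwarz inequality in \eqref{eq:flow} then gives $\pi_e(\tilde{\mb v})^2\le\tau^2c_e\ell_e$ with $\tau^2=\Gamma(\delta+\beta W)^2$. This is the edge hypothesis of Lemma~\ref{lem:graph} with all $x_n=0$, for which $U=\tau^2$.

For a load, $\tilde u_l=\beta u_l+(1-\beta)\mb h_l^T(\mb v_{n(l)}-\mb w_{n(l)})$, and the second term has modulus at most $\delta$. With $J_l=|s_l|/|u_l|+|\iota_l|\ge|i_l|$,
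\[
\tilde P_l:=\re(\overline{\tilde u_l}\,i_l)\ge J_l\bigl(\beta|u_l|\cos\psi-\delta\bigr)\ge\tfrac12\beta\cos\psi\,J_l|u_l|\ge\delta\vmin\lambda_l .
\]
The same estimate, with $J$ equal to the modulus of the current, shows that each shunt consumes nonnegative power. The proof of \eqref{eq:zonebound} therefore applies with $\tilde P_l$ in place of $P_l$ and $Q_k=K\tau^2$. Dividing by $\delta\vmin$ gives the result.
\end{IEEEproof}

Every finite catalog of the elements in Table~\ref{tab:elements} with $\mb G_e\succ\mb O$ has finite $K$, $\Gamma$, and $\gamma$ under the following wiring rules. Each zone is an arbitrary mesh of lines on one set of phases, and each zone of positive depth is fed by one element $e$. Give the nodes of a zone the seminorm $|\boldsymbol\Pi\mb x|$. Here $\boldsymbol\Pi=\mb I$ is allowed at depth $0$ or if $\mb B_{em}=\mb I$, and $\boldsymbol\Pi=\mb P$ is allowed if the zone has only delta loads.

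In either case $\boldsymbol\Pi=\mb C\mb B_{em}$ for a real matrix $\mb C$ fixed by the element type, and the source receives the seminorm $|\mb C\mb x|$. By the triangle inequality, A3 holds with $c_e=\lambda_{\min}(\mb G_e)$ and any $K\ge\max\{1,\|\mb C\|_2^2\}$. Condition \eqref{eq:gamma} holds with a finite $\gamma$ provided that zones with $\boldsymbol\Pi=\mb P$ feed only elements with $\mb C\mb B_{en}\mb 1=\mb 0$. Delta primaries qualify, and so do delta SVRs that feed another zone with $\boldsymbol\Pi=\mb P$. These rules say that wye loads must not see the zero-sequence voltage of an ungrounded zone.

\section{Sharpness}\label{sec:sharp}
\subsection{The exact worst case for single-phase networks}
Fix $0<\theta<90^\circ$, and abbreviate $t=\tan\theta$, $c_\theta=\cos\theta$, $s_\theta=\sin\theta$, and $\zeta=\tanh\omega$. The function
\begin{equation}\label{eq:Phi}
\Phi(\omega)=e^{c_\theta\omega}(\cosh\omega-c_\theta\sinh\omega),\qquad
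\frac{\Phi'}{\Phi}=\frac{s_\theta^2\,\zeta}{1-c_\theta\zeta},
\end{equation}
increases from $1$ to $\infty$ on $[0,\infty)$. For $0<\rho\le\vmax$, define
\begin{equation}
h(\rho)=t^2\cosh^2\omega,\qquad\text{where }\Phi(\omega)=\vmax/\rho .
\end{equation}

\begin{theorem}\label{thm:exact}
Consider all connected single-phase networks without shunts, with any number of slack buses, lines with $|\arg y_e|\le\theta$, and constant-power loads $s_l>0$. Let $\Lambda^\star$ be the supremum of $\Lambda$ over those that have a solution with $\vmin\le|v_n|\le\vmax$ at all nodes. Then $\Lambda^\star\ge h(\vmin)$, with equality whenever $h(\vmin)\le1$.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} Let $\chi(\rho)=1/(\rho^2h(\rho))$. By \eqref{eq:Phi},
\[
\sigma:=\frac{\rho\chi'}{\chi}=\frac2{t^2}\Bigl(1-\frac{\zeta}{c_\theta}\Bigr),\qquad
\frac1h=\frac{1-\zeta^2}{t^2},\qquad\text{so that}\qquad
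1+\sigma-\frac{t^2\sigma^2}4=\frac{1+t^2}{h}.
\]
Take a line $y=g(1+jt_e)$ with $|t_e|\le t$, and real numbers $f_n,f_m$. Interpolate $v$ and $f$ linearly from $m$ to $n$ over $[0,1]$, and suppose first that $v$ avoids $0$. Write $\rho=|v|\le\vmax$ and $\bar v\dot v=\rho(\xi_1+j\xi_2)$. Then
\[
\frac1g\bigl[\chi(\rho)f^2\re(y\bar v\dot v)\bigr]^{\textstyle\cdot}+\dot f^2
=\chi f^2(\xi_1^2+\xi_2^2)+\rho(\xi_1-t_e\xi_2)(\chi'\xi_1f^2+2\chi f\dot f)+\dot f^2 .
\]
Minimizing over $\dot f$ bounds the right side from below by $\chi f^2$ times
\[
\xi_1^2+\xi_2^2+\sigma\xi_1(\xi_1-t_e\xi_2)-(\xi_1-t_e\xi_2)^2/h .
\]
This quadratic form has determinant $1+\sigma-t_e^2\sigma^2/4-(1+t_e^2)/h\ge0$. Its coefficient of $\xi_2^2$ is $1-t_e^2/h\ge\zeta^2$. It is therefore nonnegative for $\zeta>0$, and for $\zeta=0$ by continuity. Integration gives
\[
\chi(|v_n|)f_n^2\bigl(\tfrac12\ell_e+\pi_e\bigr)+\chi(|v_m|)f_m^2\bigl(\tfrac12\ell_e-\pi_e\bigr)+g(f_n-f_m)^2\ge0 .
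\]
By continuity this also holds when the segment passes through $0$.

Sum over the lines with $f_n=|\eta_n|$ to obtain $\sum_ls_l\,\chi(|u_l|)\,|\eta_{n(l)}|^2\le\et^H\mb G\et$. If $h(\vmin)\le1$, then $\zeta^2\le1-t^2\le c_\theta^2$ on $[\vmin,\vmax]$. There $\sigma\ge0$, so $\chi(|u_l|)\ge\chi(\vmin)$. Hence $\Lambda\le h(\vmin)$.

\emph{Lower bound.} Take rings $i=0,\dots,L$ of $N$ nodes each, and let $\beta=2\pi/N$. Ring $0$ consists of slack buses. Join node $(i,k)$ to $(i-1,k\pm1)$ by the admittance $g_i(1\mp jt)/2$. Assign the voltages $\rho_ie^{j\beta k}$, with $\rho_i$ nonincreasing and $\rho_L=\vmin$.

Put $A_\pm=\cos\beta\pm t\sin\beta$. Up to the factor $e^{j\beta k}$, node $(i,k)$ receives the current $g_i(A_+\rho_{i-1}-\rho_i)$ from ring $i-1$. It sends $g_{i+1}(\rho_i-A_-\rho_{i+1})$ to ring $i+1$. Both are positive for small $\beta$. Choose the $g_i$ successively so that they are equal for $0<i<L$. Only ring $L$ is then loaded, with $s_l>0$.

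Let $R_i=\sum_{i'=1}^i1/g_{i'}$ and $h_i=g_i(A_+\rho_{i-1}-\rho_i)R_i/\rho_i$. The test vector equal to $R_i$ on ring $i$ has $\et^H\mb G\et=NR_L$, which gives $\Lambda\ge h_L$. With $r_i=\rho_i/\rho_{i-1}$, current balance yields
\begin{equation}\label{eq:rec}
h_i=\frac{A_+-r_i}{r_i}\Bigl(1+\frac{h_{i-1}}{1-A_-r_i}\Bigr),\qquad h_0=0 .
\end{equation}

Let $\omega(\varphi)=\max\{\varphi,0\}/s_\theta$ and $\rho_i=\vmax/\Phi(\omega(\varphi_i))$. Here the points $\varphi_i$ have spacing $\beta$, the last point $\varphi_L\ge0$ is fixed by $\rho_L=\vmin$, and $\varphi_0\to-S$ as $\beta\to0$. By \eqref{eq:Phi}, $r_i=1-(\mu-t)\beta+O(\beta^2)$, where $\mu=t/(1-c_\theta\zeta)$ is evaluated at $\varphi_i$ and is Lipschitz in $\varphi$. Expanding \eqref{eq:rec} gives
\[
h_i=h_{i-1}+\beta\Bigl[\mu(1+h_{i-1})-\frac{h_{i-1}}{c_\theta^2\mu}\Bigr]+O\bigl(\beta^2(1+h_{i-1})\bigr).
\]
As $\beta\to0$, this Euler scheme converges to the solution of the linear equation $h'=\mu(1+h)-h/(c_\theta^2\mu)$ that vanishes at $-S$.

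The function $h=t^2\cosh^2\omega(\varphi)$ solves the same equation. Indeed, $1+h=h(1-c_\theta^2\zeta^2)/s_\theta^2$, so both sides equal $2h\zeta/s_\theta$. The two solutions differ by $t^2e^{-S/t}$ at $\varphi=0$, and by a fixed multiple of this at $\varphi_L$. Letting $S\to\infty$ gives $\Lambda^\star\ge h(\vmin)$.
\end{IEEEproof}

For $\vmin=\vmax$ and $\psi=0$, both $h$ and the single-phase value of $q$ equal $\tan^2\theta$. The spread term in Theorem~\ref{thm:explicit} is thus exact. For $\theta>45^\circ$, no band keeps $\Lambda$ below one on all networks. For $\theta=30^\circ$ and a $\pm5\%$ band, $\Lambda^\star\approx0.54$, against $q\approx0.57$.

\subsection{Three-phase networks with two solutions}
A loop gain above one does not by itself produce a second solution. The next result shows that restrictions on $\kappa$ and $\theta$ are also needed for uniqueness.

\begin{theorem}\label{thm:examples}
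Fix $0<\psi<90^\circ$, and consider a single load node with wye constant-power loads that satisfy A2.
\begin{enumerate}
\item[(a)] Feed the node from the slack voltage $\mb a$ by a line with $y_1=1$ and $y_0=1/\kappa$. For every sufficiently large $\kappa$, some such loads admit two solutions whose entries are all within $6/(\kappa\sin\psi)$ of those of $\mb a$.
\item[(b)] Let $0<\theta\le45^\circ$ and $\kappa=(\sec\theta-1)^{-2}$. Feed the node from two slack voltages $e^{\pm j\theta}\mb a$ by lines with $y_1=e^{\mp j\theta}/(2\cos\theta)$ and $y_0=y_1/\kappa$. Every neighborhood of $\mb a$ contains two solutions for some such loads.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In both cases $\mb v=\mb w-\mb Z\mb i$ with $\mb Z=\mb P+\kappa(\mb I-\mb P)$. Here $\mb w=\mb a$ in (a) and $\mb w=\mb a\sec\theta$ in (b). The load powers are $\Psi(\mb i)=\mb v\circ\bar{\mb i}$.

An injective $C^1$ map on a connected open set has constant local degree, so its Jacobian determinant cannot take both signs. It thus suffices to find a segment of currents along which the determinant changes sign and the required inequalities hold strictly. Two points of a thin neighborhood of the segment then have equal powers and different voltages.

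Up to an invertible factor that varies continuously, the derivative of $\Psi$ is $\bxi\mapsto\bxi-\mb M\bar{\bxi}$, where $\mb M=\diag(i_\phi/\bar v_\phi)\mb Z$. Its real determinant is $\det(\mb I-\mb M\bar{\mb M})$.

(a) Let $\varepsilon=\frac12\sin\psi$ and $\mb i=(\mu/\kappa)(\mb a+\varepsilon\bar{\mb a})$ for $1/(2\varepsilon)\le\mu\le2/\varepsilon$. Then $\mb v=\mb a-\mb i$ and $|i_\phi|<6/(\kappa\sin\psi)$. As $\kappa\to\infty$, the load angles tend to those of $\mb 1+\varepsilon\bar{\mb a}$, which are smaller than $\psi$ in modulus. Moreover, $\mb M\to(\mu/3)(\bar{\mb a}+\varepsilon\mb 1)\mb 1^T$. The determinant tends uniformly to $1-\mu^2\varepsilon^2$, which changes sign on the segment.

(b) The real span of $\mb 1,\mb a,\bar{\mb a}$ is closed under conjugation, entrywise products, and $\mb Z$. Restrict $\Psi$ to this space. At $\mb i=\mu\mb a$, let $d=\mu/(\sec\theta-\mu)$. The map $\bxi\mapsto\bxi-\mb M\bar\bxi$ acts by
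\[
\mb a\mapsto(1-d)\mb a,\qquad\mb 1\mapsto\mb 1-\kappa d\,\bar{\mb a},\qquad\bar{\mb a}\mapsto\bar{\mb a}-d\,\mb 1 .
\]
Its determinant $(1-d)(1-\kappa d^2)$ changes sign at $\mu=\sec\theta-1$. At this point $\mb v=\mb a$ and the load powers are positive.
\end{IEEEproof}

By \eqref{eq:intro}, a band and a zero-sequence limit of order $1/\kappa$ suffice as $\theta\to0$. Part (a) shows that this order is optimal. Part (b) applies, for instance, with $\theta=45^\circ$ and $\kappa=3+2\sqrt2$.

\section{Numerical Values}\label{sec:num}
Table~\ref{tab:values} evaluates \eqref{eq:q} with the constants \eqref{eq:constants}. No simulation is involved. Each row applies to every network that satisfies A1, A2, and the hypotheses of Theorem~\ref{thm:explicit}. The first row, with $\alpha=45^\circ$, is the example quoted in the introduction. It covers $X/R$ ratios from $0.27$ to $3.7$. The permitted spread is much narrower for four-wire networks.

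\begin{table}[t]
\centering
\caption{The bound $q$, rounded up ($\nu=0.03$ in the three-phase rows)}\label{tab:values}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c|c|c}
Network and loads & $[\vmin,\vmax]$ & $\theta$ & $\psi$ & $K$ & $U$ & $q$\\ \hline\hline
Single-phase & $[0.95,1.05]$ & $30^\circ$ & $45^\circ$ & 1 & 0.513 & 0.81\\
Single-phase & $[0.90,1.10]$ & $25^\circ$ & $45^\circ$ & 1 & 0.524 & 0.92\\
Three-phase, delta & $[0.95,1.05]$ & $20^\circ$ & $45^\circ$ & 2 & 0.280 & 0.88\\
Three-phase, wye and delta, $\kappa=3$ & $[0.95,1.05]$ & $10^\circ$ & $30^\circ$ & 5 & 0.152 & 0.98\\
Three-phase, wye and delta, $\kappa=3$ & $[0.95,1.00]$ & $15^\circ$ & $30^\circ$ & 5 & 0.138 & 0.89\\ \hline
\end{tabular}
\end{table}

These guarantees do not follow from the certificates of \cite{Wang,Bernstein,CuiSun}. Take the ring network from the proof of Theorem~\ref{thm:exact} with $\beta=\theta=30^\circ$, $L=5$, all $\rho_i=1$, and $g_i=\varepsilon^i$. For small $\varepsilon$, every non-slack node carries a positive load. All voltage magnitudes equal one, so the first row of Table~\ref{tab:values} applies.

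Let $\mb w$ be the no-load voltage and $A=\sec30^\circ$. As $\varepsilon\to0$, $|w_{i,k}|\to A^i$, and the equations for $z=v/w$ tend to
\[
z_{i,k}=\tfrac12(z_{i-1,k-1}+z_{i-1,k+1})-(A-1)A^{-2i}/\bar z_{i,k}.
\]
The normalized impedance--load matrix used by those certificates therefore tends to a nonnegative matrix. Its largest row sum is $\xi=(A-1)\sum_{i=1}^5A^{-2i}\approx0.354$. For such a matrix, both \cite[Cor.~1]{Wang} and \cite[Th.~3.1]{CuiSun} require $\xi<1/4$. A solution certified from another base point must satisfy $\xi<\min|z|^2$ by \cite[Th.~2(v)]{Bernstein}, whereas here $\min|z|^2\to A^{-10}\approx0.237$. All three tests fail for small $\varepsilon$.

\section{Concluding Remarks}\label{sec:end}
For consuming loads and elements that satisfy A1--A4, a solution within the voltage limits forces the real part of the Y-Bus to dominate the loads by a factor that is independent of the topology. When $q<1$, this carries the element-by-element invertibility guarantee of \cite{BG} over to the nonlinear load-flow.

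The results do not assert that an admissible solution exists, and $q<1$ is sufficient but not necessary for uniqueness. Global convergence is proved only for the safeguarded iteration. Voltage-controlled buses are not modeled, and the constants have not been verified for SVRs or missing-phase ties on loops. The exact constant of Theorem~\ref{thm:exact} concerns the loop gain and uses several slack buses. The widest band that guarantees uniqueness itself for given $\theta$, $\psi$, and $\kappa$ is not determined here.

\appendices
\section{A Useful Inequality on Graphs}
\begin{lemma}\label{lem:graph}
Consider a finite graph with a set of source nodes, and let $\tau>0$. Let the nodes carry real numbers $x_n$ in an interval of length $\Delta$. Let each edge $e=(n,m)$ carry real numbers $c_e>0$, $\ell_e\ge0$, and $\pi_e$ with
\[
\bigl(\pi_e-c_e(x_n-x_m)\bigr)^2\le\tau^2c_e\ell_e .
\]
Say that $e$ delivers $-\pi_e-\ell_e/2$ to $n$ and $\pi_e-\ell_e/2$ to $m$. Suppose that the total $p_n$ delivered to each non-source node is nonnegative. Then every real $f$ that vanishes on the sources satisfies
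\begin{equation}\label{eq:hardy}
\sum_np_nf_n^2\le U(\tau,\Delta)\sum_{e=(n,m)}c_e(f_n-f_m)^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mu(r)=r+\sqrt{r^2-\tau^2}$ for $r\ge\tau$, so that $\mu+\tau^2/\mu=2r$. Let $x^\star$ be the top of the interval, and define $r_n\in[\tau,\sqrt U]$ by $\int_\tau^{r_n}\mu=x^\star-x_n$. Put $F_n=f_n/r_n$. Regrouping by edges,
\begin{equation}\label{eq:tellegen}
\sum_np_nF_n^2=-\sum_e\Bigl[\pi_e(F_n^2-F_m^2)+\tfrac12\ell_e(F_n^2+F_m^2)\Bigr].
\end{equation}
The deviation of $\pi_e$ from $c_e(x_n-x_m)$ contributes at most
\[
\tau\sqrt{c_e\ell_e}\,|F_n-F_m|\,|F_n+F_m|\le c_e\tau^2(F_n-F_m)^2+\tfrac14\ell_e(F_n+F_m)^2 .
\]
The last term is absorbed by the loss term in \eqref{eq:tellegen}. Hence
\begin{equation}\label{eq:step}
\sum_np_nF_n^2\le\sum_ec_e\Bigl[\tau^2(F_n-F_m)^2-(x_n-x_m)(F_n^2-F_m^2)\Bigr].
\end{equation}

Fix an edge, and let $M$ be the mean of $\mu$ between $r_n$ and $r_m$, with $M=\mu(r_n)$ if they coincide. Then $x_n-x_m=M(r_m-r_n)$. Jensen's inequality for the convex function $\mu\mapsto\mu+\tau^2/\mu$ gives $M+\tau^2/M\le r_n+r_m$. Direct expansion shows that
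\begin{multline*}
(r_nF_n-r_mF_m)^2+M(r_m-r_n)(F_n^2-F_m^2)-\tau^2(F_n-F_m)^2\\
=\bigl[(r_n-M)F_n-(r_m-M)F_m\bigr]^2+\bigl[M(r_n+r_m)-M^2-\tau^2\bigr](F_n-F_m)^2\ge0 .
\end{multline*}
Each bracket in \eqref{eq:step} is therefore at most $(f_n-f_m)^2$. Finally, $F$ vanishes on the sources, while $p_n\ge0$ and $F_n^2\ge f_n^2/U$ at the other nodes. This gives \eqref{eq:hardy}.
\end{IEEEproof}

\begin{remark}
Inequality \eqref{eq:hardy} is of Hardy type. For real conductances, such inequalities follow from a positive supersolution by the ground-state substitution; see \cite{KPP}. With mixed $R/X$ ratios or coupled phases, the voltage drop need not be a supersolution, and the weights $r_n$ are chosen so that the losses absorb the defect. The use of nonlinear multipliers for complex coefficients, here and in Theorem~\ref{thm:exact}, was inspired by the work of Cialdea and Maz'ya \cite{CM} and of Carbonaro and Dragi\v{c}evi\'c \cite{CD}.
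\end{remark}

\begin{thebibliography}{99}
\bibitem{Chen} T.~H. Chen, M.~S. Chen, K.~Hwang, P.~Kotas, and E.~A. Chebli, ``Distribution system power flow analysis---a rigid approach,'' \emph{IEEE Trans. Power Del.}, vol.~6, no.~3, 1991.
\bibitem{WangControl} C.~Wang, J.-Y. Le~Boudec, and M.~Paolone, ``Controlling the electrical state via uncertain power injections in three-phase distribution networks,'' \emph{IEEE Trans. Smart Grid}, vol.~10, no.~2, 2019.
\bibitem{BG} M.~Bazrafshan and N.~Gatsis, ``Comprehensive modeling of three-phase distribution systems via the bus admittance matrix,'' arXiv:1705.06782, 2017.
\bibitem{Kettner} A.~M. Kettner and M.~Paolone, ``On the properties of the compound nodal admittance matrix of polyphase power systems,'' arXiv:1712.08764, 2017.
\bibitem{Turizo} D.~Turizo and D.~K. Molzahn, ``Invertibility conditions for the admittance matrices of balanced power systems,'' arXiv:2012.04087, 2020.
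\bibitem{ChiangBaran} H.-D. Chiang and M.~E. Baran, ``On the existence and uniqueness of load flow solution for radial distribution power networks,'' \emph{IEEE Trans. Circuits Syst.}, vol.~37, no.~3, 1990.
\bibitem{MiuChiang} K.~N. Miu and H.-D. Chiang, ``Existence, uniqueness, and monotonic properties of the feasible power flow solution for radial three-phase distribution networks,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~47, no.~10, 2000.
\bibitem{DMS} K.~Dvijotham, E.~Mallada, and J.~W. Simpson-Porco, ``High-voltage solution in radial power networks: Existence, properties and equivalent algorithms,'' arXiv:1706.05290, 2017.
\bibitem{Korsak} A.~J. Korsak, ``On the question of uniqueness of stable load-flow solutions,'' \emph{IEEE Trans. Power App. Syst.}, vol.~PAS-91, no.~3, 1972.
\bibitem{Nguyen} H.~D. Nguyen and K.~S. Turitsyn, ``Appearance of multiple stable load flow solutions under power flow reversal conditions,'' arXiv:1404.6591, 2014.
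\bibitem{WangXu} Y.~Wang and W.~Xu, ``The existence of multiple power flow solutions in unbalanced three-phase circuits,'' \emph{IEEE Trans. Power Syst.}, vol.~18, no.~2, 2003.
\bibitem{Bolognani} S.~Bolognani and S.~Zampieri, ``On the existence and linear approximation of the power flow solution in power distribution networks,'' \emph{IEEE Trans. Power Syst.}, vol.~31, no.~1, 2016.
\bibitem{Wang} C.~Wang, A.~Bernstein, J.-Y. Le~Boudec, and M.~Paolone, ``Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks,'' arXiv:1602.08372, 2016.
\bibitem{CuiSun} B.~Cui and X.~A. Sun, ``Solvability of power flow equations through existence and uniqueness of complex fixed point,'' arXiv:1904.08855, 2019.
\bibitem{BGconv} M.~Bazrafshan and N.~Gatsis, ``Convergence of the Z-Bus method for three-phase distribution load-flow with ZIP loads,'' arXiv:1605.08511, 2016.
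\bibitem{Bernstein} A.~Bernstein, C.~Wang, E.~Dall'Anese, J.-Y. Le~Boudec, and C.~Zhao, ``Load-flow in multiphase distribution networks: Existence, uniqueness, non-singularity and linear models,'' arXiv:1702.03310, 2017.
\bibitem{Balancibility} B.~Li, B.~Cui, F.~Qiu, and D.~K. Molzahn, ``Balancibility: Existence and uniqueness of power flow solutions under voltage balance requirements,'' arXiv:1912.02152, 2019.
\bibitem{DLC} K.~Dvijotham, S.~Low, and M.~Chertkov, ``Solving the power flow equations: A monotone operator approach,'' arXiv preprint, 2015.
\bibitem{OpenDSS} R.~C. Dugan, \emph{OpenDSS Manual}, EPRI, 2016.
\bibitem{Taheri} S.~Taheri and V.~Kekatos, ``Power flow solvers for direct current networks,'' \emph{IEEE Trans. Smart Grid}, vol.~11, no.~1, 2020.
\bibitem{KPP} M.~Keller, Y.~Pinchover, and F.~Pogorzelski, ``Optimal Hardy inequalities for Schr\"odinger operators on graphs,'' arXiv:1612.04051, 2016.
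\bibitem{CM} A.~Cialdea and V.~Maz'ya, ``Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients,'' \emph{J. Math. Pures Appl.}, vol.~84, 2005.
\bibitem{CD} A.~Carbonaro and O.~Dragi\v{c}evi\'c, ``Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients,'' arXiv:1611.00653, 2016.
\end{thebibliography}

\end{document}
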